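# LAWS OF RANDOM FRÉCHET CURVES AND THEIR DETERMINATION BY EXPECTED DISTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centroid of a random curve $X$ minimizes the Fréchet function $z\mapsto \mathrm{E}\,d(X,z)^q$, where $d$ is the Fréchet distance. We prove that this function determines the law of $X$. The result holds for every $q>0$ and every law with a finite moment of order $\max(q,1)$, for continuous curves with two or more landmarks (endpoints included) in a separable Banach space or a Hadamard manifold. In $\mathbb R^p$, for $q\ge1$ and laws with a finite moment of order $q$, pointwise convergence of Fréchet functions is equivalent to Wasserstein convergence. Both results rest on a theorem of Cramér–Wold type: the law of a random curve with endpoints in a Polish space is determined by the probabilities of visiting finitely many balls in a prescribed order. For compactly supported laws of curves in $\mathbb R^p$, with two landmarks or none, we also show that the probabilities of the Fréchet balls of one fixed radius determine the law.

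**Introduction.** Contours, trajectories and handwritten strokes are usually observed without a meaningful parametrization. Biscay and Mora (2001) proposed the spaces of Fréchet curves as sample spaces for such data. They showed that these spaces are Polish, and they estimated centroids by minimizing a mean discrepancy $V_P(z)$ between the random curve and a fixed curve $z$. They also mentioned, in their Remark 3.1.4, the problem of discriminating between two populations of curves. Any method built on distances faces the following question: *how much of the law $P$ is retained by the distances from the random curve to fixed curves?*

The same question underlies energy statistics (Lyons, 2013), ball divergence (Pan *et al.*, 2018) and distance profiles (Dubey *et al.*, 2024). Its answer depends on the space. On a compact metric space, two different laws can agree on every ball (Davies, 1971). The available positive results are of three kinds.

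1) In a metric space of strong negative type, expected distances determine the law (Lyons, 2013). Spaces of Fréchet curves are not even of negative type, since they contain copies of all finite metric spaces.

2) In a separable Banach space, ball probabilities determine the law (Preiss and Tišer, 1991). For many such spaces the potentials $\mathrm E\|X-z\|^q$ do so too, apart from exceptional exponents (Gorin and Koldobskii, 1987). These results use the linear structure, which is lost when parametrizations are identified.

3) Random curves can be characterized by other means. Normalized signature moments do this for paths with enough regularity, up to tree-like equivalence (Chevyrev and Oberhauser, 2022). One can also pass to a canonical parametrization (Morse, 1936). Neither approach says what the Fréchet distances retain.

We show that they retain everything. For curves with $m\ge2$ landmarks we prove the following.

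i) In Banach spaces and Hadamard manifolds, $V_P(z)=\mathrm E\,d_m(X,z)^q$ determines $P$ whenever $P$ has a finite moment of order $\max(q,1)$. There are no exceptional exponents. Ball probabilities determine $P$ with no moment condition (Theorem 4.1.1).

ii) In $\mathbb R^p$, for $q\ge 1$ and laws with a finite moment of order $q$, $V_{P_n}\to V_P$ pointwise if and only if $P_n\to P$ in Wasserstein distance. Tightness is part of the conclusion (Theorem 4.2.1).

The curves need not be smooth, simple or rectifiable. For closed curves without landmarks our results are weaker. They concern ball probabilities in $\mathbb R^p$ and need compact support or a tail condition.

The proofs have two steps. First, a test curve that swings repeatedly to distant points detects whether $X$ visits given balls in a given order. Second, the probabilities of such ordered visits determine the law. The second step is the main one. The intersection of two ordered-visit events is not an event of the same kind, so the usual $\pi$-system argument does not apply. We expand the intersection in an alternating series whose remainder is trapped between two consecutive terms.

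The idea of using very large balls comes from the Banach space theory cited above. The alternating series extends the classical formula for reaching one boundary before another (Anderson, 1960). Frosini and Landi (2009) used related functionals of ordered times to recover a single real function up to reparametrization.

Section 2 fixes the notation. Section 3 treats ordered visits, and Section 4 treats Fréchet functions. Section 5 deals with balls of one radius and with curves without landmarks. Section 6 gives statistical consequences. The proofs are collected in Section 7.

## 2. Preliminary notations.

$(E,d)$ is a Polish metric space with a distinguished point $o$, which is the origin when $E$ is linear. $B(c,r)$ is a closed ball. We write $a\vee b$ and $a\wedge b$ for maximum and minimum.

$\mathcal C_2(E)$ is the space of continuous functions $x:[0,1]\to E$ with the distance
$$d_2(x,y)=\inf_v\max_s d\big(x(s),y(v(s))\big),$$
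where $v$ runs over increasing homeomorphisms. Functions at distance zero are identified. For $m>2$, an element of $\mathcal C_m(E)$ is a sequence of $m-1$ consecutive curves, called its segments, and $d_m$ is the largest distance between corresponding segments. The space $\mathcal C_0(E)$ of closed curves without landmarks is defined like $\mathcal C_2(E)$, using 1-periodic functions and homeomorphisms with $v(s+1)=v(s)+1$. All these spaces are Polish (Biscay and Mora, 2001, Theorem 3.3.2). A *law* is a Borel probability measure on one of them.

We use the same symbol for a curve and for a representation of it. Three standard facts are used without comment.

- To bound a Fréchet distance from above, one may let either curve pause while the other moves.
- A nonconstant curve has a *light* representation, that is, one which is constant on no interval.
- A convergent sequence of curves has representations converging uniformly to any prescribed representation of the limit.

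Put $\|x\|=\max_s d(x(s),o)$. Moments of a law are moments of $\|x\|$, and $W_q$ is the Wasserstein distance of order $q$ associated with $d_m$.

$N_\varepsilon(x)$ is the largest number of non-overlapping arcs of $x$ with diameter at least $\varepsilon$. It is finite, and bounded on compact sets of curves. In $\mathbb R^p$, a set of curves on which $\|x\|$ and every $N_\varepsilon$ are bounded is relatively compact. Indeed, its members lie within $2\varepsilon$ of bounded polygons with a bounded number of vertices.

## 3. Ordered visits of random curves.

### 3.1. *A uniqueness theorem.*

DEFINITION 3.1.1. A curve $x\in\mathcal C_2(E)$ *visits* $A_1,\dots,A_n$ *in order* if $x(s_i)\in A_i$ for some times $s_1\le\dots\le s_n$. For $m>2$, one such sequence of sets, possibly empty, is prescribed for each segment. For $m=0$ the times must satisfy $s_1\le\dots\le s_n\le s_1+1$.

THEOREM 3.1.1. *Let $m\ge2$. Let $\mathcal A$ be a countable family of nonempty closed subsets of $E$ such that, for any points $y\ne y'$, some member contains $y$ and not $y'$. If two laws on $\mathcal C_m(E)$ give the same probability to every event of ordered visits to members of $\mathcal A$, then they are equal.*

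EXAMPLE 3.1.1. In any Polish space, $\mathcal A$ can be the family of balls with rational radii and centers in a countable dense set. In a separable Banach space it can consist of half-spaces, by the Hahn–Banach theorem. The latter case is a Cramér–Wold theorem for curves.

REMARK 3.1.1. Choquet's theorem for random closed sets uses hitting probabilities for a class of sets that is closed under finite unions (Matheron, 1975). Here $\mathcal A$ need not be closed under unions or intersections.

### 3.2. *Levels of words.*

DEFINITION 3.2.1. A *letter* is a continuous function $f:E\to\mathbb R$. A *word* is a finite sequence $u=f_1\cdots f_n$ of letters. Its *level* on a curve $x$ is
$$g_u(x)=\min_{s_1\le\dots\le s_n}\ \max_i f_i(x(s_i)).$$
The empty word has level $-\infty$. For $m>2$, a word consists of one word for each segment, and its level is the largest of their levels. For $m=0$ the times are ordered as in Definition 3.1.1.

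For nonempty $u$, the function $g_u$ is continuous on $\mathcal C_m(E)$. We have $g_u(x)\le t$ exactly when $x$ visits the sets $\{f_i\le t\}$ in order. All results of Sections 3 and 4 depend on the following lemma.

LEMMA 3.2.1. *Let $m\ge2$, let $\mathcal F$ be a family of letters, and let $\varphi:\mathbb R\to\mathbb R$ be nondecreasing. Let $P_n$ and $P$ be laws under which $\varphi(\max_s f(x(s)))$ and $\varphi(\min_s f(x(s)))$ are integrable for all $f\in\mathcal F$. Suppose that*
$$\int\varphi(g_u)\,dP_n\to\int\varphi(g_u)\,dP$$
*for every nonempty word $u$ over $\mathcal F$. Then the same convergence holds with $g_u$ replaced by any finite maximum $g_{u_1}\vee\dots\vee g_{u_k}$ of such levels.*

REMARK 3.2.1. For disjoint closed sets $A$ and $B$, write $[AB\cdots]$ for the indicator of an ordered visit. The simplest case of the identity behind the lemma is
$$[AB]\,[BA]=[ABA]+[BAB]-[ABAB]-[BABA]+\cdots.$$
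The partial sums are bounded, however many times the curve alternates between the sets. This is why no tail condition on $N_\varepsilon$ is needed.

## 4. Fréchet functions.

### 4.1. *Determination of the law.*

DEFINITION 4.1.1. For a law $P$ and a function $\varphi$ on $[0,\infty)$, the *Fréchet function* is
$$V_{P,\varphi}(z)=\int\varphi(d_m(x,z))\,P(dx),\qquad z\in\mathcal C_m(E).$$
We write $V_{P,q}$ when $\varphi(t)=t^q$.

The following condition on $E$ will be assumed:

(G) Any two points are joined by a geodesic segment, and for all $y,c\in E$ and $R>0$ there is $a\in E$ with $d(a,c)=R$ and $d(a,y)=d(y,c)+R$.

It holds in every nonzero separable Banach space. It also holds in every Hadamard manifold, that is, every complete simply connected Riemannian manifold of nonpositive curvature.

THEOREM 4.1.1. *Let $E$ satisfy* (G), *let $m\ge2$, and let $P,Q$ be laws on $\mathcal C_m(E)$. Each of the following implies $P=Q$.*

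*a) For some $q>0$, both laws have a finite moment of order $\max(q,1)$, and $V_{P,q}=V_{Q,q}$.*

*b) The laws agree on all closed balls of $\mathcal C_m(E)$ whose radii belong to some unbounded set.*

*c) Both laws are carried by the curves lying in some bounded subset of $E$, and $V_{P,\varphi}=V_{Q,\varphi}$ for some continuous monotone $\varphi$ that is constant on no half-line.*

REMARK 4.1.1. In a Hilbert space, $\mathrm E\|X-z\|^2$ gives only the mean and the total variance of a random point $X$. Part (a) includes $q=2$, and random points are included as constant curves. The additional information comes from nonconstant test curves $z$. Part (c) covers Gaussian and Laplace kernels of the Fréchet distance.

### 4.2. *A continuity theorem.*

THEOREM 4.2.1. *Let $E=\mathbb R^p$ with the Euclidean distance, $m\ge2$ and $q\ge1$. For laws $P_n,P$ with finite moments of order $q$, the following are equivalent.*

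*i) $W_q(P_n,P)\to0$.*

*ii) $V_{P_n,q}^{1/q}\to V_{P,q}^{1/q}$ uniformly on $\mathcal C_m(E)$.*

*iii) $V_{P_n,q}(z)\to V_{P,q}(z)$ for every $z$ in some dense subset of $\mathcal C_m(E)$.*

### 4.3. *Restricted test curves.*

Restricted centroids use only curves $z$ from the support of the law. Theorem 4.1.1 fails under the corresponding restriction.

EXAMPLE 4.3.1. Fix $q\ge1$. Define a metric $\delta$ on $\{1,2,3,4\}$ by $\delta_{13}=\delta_{24}=2^{1/q}$, with all other nonzero distances equal to 1. Let $x_j$ be the polygon in $\mathbb R$ with successive vertices $10(-1)^k+\delta_{jk}$, $k=1,\dots,4$. A matching of cost at most 2 must pair the $k$-th peak or trough of one polygon with that of the other. Hence
$$d_2(x_i,x_j)=\max_k|\delta_{ik}-\delta_{jk}|=\delta_{ij}.$$
Let $P$ be uniform on $\{x_1,x_3\}$ and $Q$ uniform on $\{x_2,x_4\}$. Then $V_{P,q}=V_{Q,q}=1$ at all four curves. In particular, for $q=1$ the energy distance between $P$ and $Q$ vanishes. With more vertices and a larger amplitude, the same construction embeds any finite metric space.

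## 5. Balls of one radius and curves without landmarks.

In this section $E=\mathbb R^p$ with the Euclidean distance.

### 5.1. *Laws with compact support.*

The proof of Theorem 4.1.1 uses distant test curves. For compactly supported laws, balls of any one radius suffice, however small.

THEOREM 5.1.1. *Let $m=0$ or $m=2$, and fix $r>0$. Two laws with compact support in $\mathcal C_m(E)$ that agree on every closed ball of radius $r$ are equal.*

EXAMPLE 5.1.1. The theorem applies to all laws of curves that lie in a fixed bounded region and have length at most a fixed constant.

### 5.2. *Closed curves with light tails.*

THEOREM 5.2.1. *Let $P,Q$ be laws on $\mathcal C_0(E)$ under which $N_\varepsilon^{\,2N_\varepsilon}$ is integrable for every $\varepsilon>0$, with $0^0=1$. If they agree on all closed balls, then they are equal.*

EXAMPLE 5.2.1. Since $\varepsilon N_\varepsilon$ is at most the length, the condition holds when the length has a Gaussian tail. By Fernique's theorem, this includes periodic Gaussian processes with $C^1$ paths.

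REMARK 5.2.1. We do not know whether compactness can be dropped in Theorem 5.1.1, or whether Theorem 4.1.1 holds for $m=0$. Curves taken modulo a group of isometries are not treated here.

## 6. Discrimination and estimation.

Let $E=\mathbb R^p$ and $m\ge2$, and fix a dense sequence $(z_k)$ of polygonal curves. For laws with a finite first moment put
$$\Delta(P,Q)^2=\sum_{k\ge1}2^{-k}\big(V_{P,1}(z_k)-V_{Q,1}(z_k)\big)^2 .$$
Distances to reference objects are a familiar source of features and kernels (Wu *et al.*, 2018). The next result shows that, for the Fréchet distance, their means lose no information. Let $\widehat P_n$ and $\widehat Q_n$ be the empirical laws of i.i.d. samples of size $n$ from $P$ and $Q$.

COROLLARY 6.1. *a) $\Delta$ is a metric on the laws with a finite first moment, and it has the same convergent sequences as $W_1$.*

*b) Suppose that $P$ and $Q$ have finite second moments. Then $\mathrm E\,\Delta(\widehat P_n,P)^2\le n^{-1}\int\|x\|^2dP$. If $\varepsilon_n\to0$ and $\sqrt n\,\varepsilon_n\to\infty$, the test that rejects $P=Q$ when $\Delta(\widehat P_n,\widehat Q_n)>\varepsilon_n$ has error probability tending to zero, whether or not $P=Q$.*

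*c) Let $\mathcal M$ be any set of laws with finite first moments, and let $P\in\mathcal M$. If $\widetilde P_n\in\mathcal M$ minimizes $\Delta(\cdot,\widehat P_n)$ to within $1/n$, then $W_1(\widetilde P_n,P)\to0$ almost surely.*

## 7. Proofs.

Suppose that each entry $f_i$ of a sequence $f_1\cdots f_n$ is the supremum of letters $f_{i1},f_{i2},\dots$. Its *$N$-th expansion* is the word obtained by replacing each $f_i$ with $N$ consecutive copies of the block $f_{i1}\cdots f_{iN}$. The level of the original sequence is defined as before. The minimum is attained, because the $f_i$ are lower semicontinuous.

LEMMA 7.1. *The levels of the expansions increase to the level of $f_1\cdots f_n$. In particular, let each $A_i$ be an intersection of closed sets $A_{ij}$. Then a curve visits $A_1,\dots,A_n$ in order if and only if it visits every expansion of this sequence in order.*

PROOF. Each expansion is a subword of the next. Its level is at most that of $f_1\cdots f_n$, since equal times are allowed. Let $t$ be the limit of the levels. In an optimal choice of times for the $N$-th expansion, one of the $N$ blocks replacing $f_i$ lasts at most $1/N$. Pass to a subsequence along which these blocks converge to times $s_i$. These times are ordered, and $f_{ij}(x(s_i))\le t$ for all $i,j$. This proves the first assertion. For the second, take $f_{ij}=d(\cdot,A_{ij})$. □

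For $m=0$ or $2$, write $x\preceq y$ if $y$ visits in order every finite sequence of points that $x$ visits in order. By Tychonoff's theorem, this holds exactly when $x=y\circ\alpha$ for some nondecreasing, possibly discontinuous, map $\alpha$. For $m=0$, such maps are always required to satisfy $\alpha(s+1)=\alpha(s)+1$.

LEMMA 7.2. *If $x$ is light, $\alpha$ is nondecreasing and $x\circ\alpha=x$, then $\alpha$ is a homeomorphism. The relation $\preceq$ is a closed partial order.*

PROOF. Since $x$ is light, $\alpha$ is strictly increasing. If it is not a homeomorphism, its image misses an open interval $J$. Choose $a<b<c$ in $J$ with $x(a)\ne x(b)$ and $x(b)\ne x(c)$. By uniform continuity there is $\eta>0$ such that, for all $n$,
$$\alpha^n(a)+\eta\le\alpha^n(b)\le\alpha^n(c)-\eta .$$
There are $n<n'$ such that $\alpha^{n'}(b)$ is at distance less than $\eta$ from $\alpha^n(b)$, modulo 1 when $m=0$. As $\alpha^n$ is increasing, $\alpha^{n'-n}(b)$ lies in $(a,c)$, again modulo 1 when $m=0$. This contradicts the choice of $J$.

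The relation $\preceq$ is reflexive and transitive. It is closed, as one sees by taking limits of visiting times along uniformly convergent representations. Suppose that $x\preceq y\preceq x$. If one curve is constant, they coincide. Otherwise take light representations, with $x=y\circ\alpha$ and $y=x\circ\beta$. Both $\alpha\circ\beta$ and $\beta\circ\alpha$ are homeomorphisms. Hence $\alpha$ is an increasing bijection, and the curves coincide. □

PROOF OF LEMMA 3.2.1. Call a function $G$ *good* if $\int\varphi(G)\,dP_n\to\int\varphi(G)\,dP$. Every function $G$ considered below lies between the smallest and the largest values taken along the curve by finitely many letters. This gives the required integrability and domination.

We must show that every finite maximum of levels of words on individual segments is good. We use induction on the number of terms. If there is at most one term for each segment, this is the hypothesis. Otherwise two terms belong to the same segment. Let $Z$ be the maximum of the remaining terms, or $-\infty$ if there are none. By induction, $Z\vee g_w$ is good for every nonempty word $w$ on that segment.

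From now on $x$ denotes that segment. For words $w,u,v$ put
$$G(w;u,v)=Z\vee\min_s\Big\{g_w(x|_{[0,s]})\vee g_u(x|_{[s,1]})\vee g_v(x|_{[s,1]})\Big\}.$$
Since $G(\emptyset;u,v)=Z\vee g_u\vee g_v$, it suffices to prove that $G(w;u,v)$ is good whenever the three words are not all empty. We use a second induction, on the total length of $u$ and $v$. If $u$ or $v$ is empty, then $G(w;u,v)=Z\vee g_{wuv}$, which is good.

Now let $u=fu'$ and $v=f'v'$. Let $a_k=ff'f\cdots$ and $b_k=f'ff'\cdots$ be the alternating words of length $k\ge1$, and put
$$A_k=G(wa_k;u,v),\qquad B_k=G(wb_k;u,v).$$

i) *The functions $A_k$ and $B_k$ are good.* If a word $w'$ ends with $f$, the time chosen for that last letter can also serve for the first letter of $u$. Thus $G(w';u,v)=G(w';u',v)$. Likewise, $G(w';u,v)=G(w';u,v')$ if $w'$ ends with $f'$. The second induction hypothesis applies.

ii) *We have*
$$G(w;u,v)=A_1\wedge B_1,\qquad A_k\vee B_k=A_{k+1}\wedge B_{k+1}.\tag{7.1}$$
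It suffices to compare, for a fixed curve, the conditions that the two sides be at most $t$. All these conditions fail if $t<Z$, so let $t\ge Z$. Regard each letter as its sublevel set at $t$.

Let $\tau(w')$ be the earliest time by which $x$ can visit $w'$ in order. It is $0$ for the empty word, and $+\infty$ if the visits are impossible. Let $\sigma$ be the latest time from which $x$ can still visit both $u$ and $v$, or $-\infty$ if there is none. Then
$$G(w';u,v)\le t\iff\tau(w')\le\sigma .$$
Put $\alpha_k=\tau(wa_k)$ and $\beta_k=\tau(wb_k)$.

If $\sigma$ is finite, then $x(\sigma)$ lies in $\{f\le t\}$ or in $\{f'\le t\}$, since otherwise $\sigma$ could be increased. Hence $\tau(w)\le\sigma$ if and only if $\alpha_1\wedge\beta_1\le\sigma$. This is the first identity.

Each of $a_{k+1}$ and $b_{k+1}$ contains both $a_k$ and $b_k$. Therefore $\alpha_{k+1}\wedge\beta_{k+1}\ge\alpha_k\vee\beta_k$. Conversely, suppose that $\alpha_k\le\beta_k<\infty$. The word $a_{k+1}$ is $a_k$ followed by the last letter of $b_k$, and this letter is visited at time $\beta_k$. Hence $\alpha_{k+1}\le\beta_k$. The case $\beta_k\le\alpha_k<\infty$ is symmetric. So $\alpha_{k+1}\wedge\beta_{k+1}=\alpha_k\vee\beta_k$, which gives the second identity.

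iii) Since $\varphi(a\wedge b)+\varphi(a\vee b)=\varphi(a)+\varphi(b)$, repeated use of (7.1) gives
$$\varphi\big(G(w;u,v)\big)=\sum_{j=1}^k(-1)^{j-1}\big[\varphi(A_j)+\varphi(B_j)\big]+(-1)^k\varphi(A_{k+1}\wedge B_{k+1}).$$
Moreover $A_k\le A_{k+1}\wedge B_{k+1}\le A_{k+1}$. By step (i),
$$\limsup_n\Big|\int\varphi\big(G(w;u,v)\big)\,d(P_n-P)\Big|\le\int\big[\varphi(A_{k+1})-\varphi(A_k)\big]\,dP .$$
The sequence $\varphi(A_k)$ is nondecreasing and dominated by an integrable function. The right side therefore tends to zero as $k\to\infty$. □

PROOF OF THEOREM 3.1.1. Call the laws $P$ and $Q$. Apply Lemma 3.2.1 to the letters $d(\cdot,A)$, $A\in\mathcal A$, with $\varphi=1_{(0,\infty)}$ and $P_n=Q$. It shows that $P$ and $Q$ agree on finite intersections of ordered-visit events. Hence they agree on the $\sigma$-algebra generated by these events.

Every point of $E$ is the intersection of the members of $\mathcal A$ that contain it. If two curves belong to the same events, Lemma 7.1 shows that their corresponding segments precede each other in the order $\preceq$. By Lemma 7.2 the curves coincide. A countable family of Borel sets that separates the points of a Polish space generates its Borel $\sigma$-algebra, by the Lusin–Souslin theorem (Kechris, 1995, Section 15.A). Thus $P=Q$. □

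PROOF OF THEOREM 4.1.1. The proof has three steps.

i) *Test curves.* Let $u$ be a nonempty word with letters $f_i=d(\cdot,c_i)+w_i$, and put $L=\max_i d(c_i,o)$. Let $R\ge0$ satisfy $R+w_i>0$ for all $i$. Choose a dense sequence $(a_{ij})_j$ in $B(c_i,R+w_i)$. By (G),
$$\sup_j d(y,a_{ij})=R+f_i(y)\qquad\text{for all }y\in E.$$

Define each segment of a curve $z^N$ as follows, with all motions along geodesic segments. It starts at $o$. For each letter $f_i$ assigned to that segment, in order, it goes to $c_i$, makes round trips from $c_i$ to $a_{i1},\dots,a_{iN}$, and performs this block of round trips $N$ times. It then returns to $o$.

Take times $s_i$ attaining the levels of $u$ on the segments of $x$. Keep $x$ at $x(s_i)$ during the round trips from $c_i$, and let it advance during the remaining motions. This gives
$$d_m(x,z^N)\le(R+g_u(x))\vee(\|x\|+L).$$
On the other hand, $d_m(x,z^N)$ is at least the level of the $N$-th expansion in the letters $d(\cdot,a_{ij})$. By Lemma 7.1 these levels increase to $R+g_u(x)$. Consequently, if $\varphi$ is nondecreasing and left-continuous, and $V_{P,\varphi}=V_{Q,\varphi}$, then
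$$\int\varphi(R+g_u)\,dP\le\int\varphi\big((R+g_u)\vee(\|x\|+L)\big)\,dQ .\tag{7.2}$$
The same holds with $P$ and $Q$ exchanged. This step is also valid for $m=0$.

ii) *Part (b).* Take $R$ in the given set of radii, and $\varphi=1_{(R,\infty)}$. Then (7.2) gives
$$P(g_u>0)\le Q(g_u>0)+Q(\|x\|+L>R).$$
Let $R\to\infty$ and use symmetry. The laws agree on all ordered visits to the balls $B(c_i,-w_i)$, so Theorem 3.1.1 applies.

iii) *Parts (a) and (c).* In case (a), take $\varphi(t)=t^q$ in (7.2), subtract $R^q$ and divide by $qR^{q-1}$. Both integrands tend to $g_u$ as $R\to\infty$. By the mean value theorem they are dominated, for large $R$, by a constant multiple of $(1+\|x\|)^{\max(q,1)}$. Hence
$$\int\psi(g_u)\,dP=\int\psi(g_u)\,dQ\tag{7.3}$$
with $\psi(t)=t$, for all centers $c_i$ and all offsets $w_i$.

In case (c) we may assume that $\varphi$ is nondecreasing and that the curves lie in $B(o,\rho)$, with $\rho>0$. Taking $R=0$ in (7.2) gives (7.3) with $\psi=\varphi$, for all centers in $B(o,\rho)$ and all offsets at least $2\rho$. We call the centers and offsets just described *admissible*.

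By Lemma 3.2.1, (7.3) extends to finite maxima of levels. It then extends to finite minima of such maxima, because
$$\psi\Big(\min_{j\le k}G_j\Big)=\sum_{\emptyset\ne J\subset\{1,\dots,k\}}(-1)^{|J|-1}\psi\Big(\max_{j\in J}G_j\Big).\tag{7.4}$$
Let $(c_j)$ be dense among the admissible centers. Let $m_k(x)$ be the distance between $\{c_1,\dots,c_k\}$ and the image of the first segment of $x$. Then $m_k\downarrow0$ on the supports of $P$ and $Q$. For an admissible offset $t$, the function $t+m_k$ is a minimum of levels of one-letter words. Apply (7.4) to $g_u\vee(t+m_k)$ and let $k\to\infty$. We obtain
$$0=\int\psi(g_u\vee t)\,d(P-Q)=\int_t^\infty\big[P(g_u>s)-Q(g_u>s)\big]\,d\psi(s)$$
for every admissible $t$.

Choose $s_0$ such that $\psi(s)>\psi(s_0)$ for all $s>s_0$. In case (c) choose it with $s_0\ge3\rho$, which is possible because $\varphi$ is continuous and constant on no half-line. The expression in brackets is right-continuous, so it vanishes at $s_0$. Taking $w_i=s_0-r_i$ shows that $P$ and $Q$ agree on ordered visits to balls $B(c_i,r_i)$. In case (a) all balls are obtained. In case (c) we obtain those with center in $B(o,\rho)$ and radius at most $\rho$. Theorem 3.1.1, applied to $E$ or to $B(o,\rho)$, gives $P=Q$. □

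PROOF OF THEOREM 4.2.1. Minkowski's inequality gives $|V_{P_n,q}^{1/q}-V_{P,q}^{1/q}|\le W_q(P_n,P)$. So (i) implies (ii), which implies (iii). Assume (iii). The functions $V^{1/q}$ are 1-Lipschitz, so the convergence holds at every $z$. At the constant curve $0$ it gives convergence of the moments of order $q$. It remains to prove weak convergence (Villani, 2009, Theorem 6.9).

*Step 1: $\|x\|$ is uniformly integrable under the laws $P_n$.* This is clear if $q>1$. For $q=1$, fix a unit vector $e$. Let $z^\pm$ go straight from $\pm Re$ to $0$ on the first segment and stay at $0$ afterwards. Then
$$|x(0)\mp Re|\vee(\|x\|-R)\le d_m(x,z^\pm)\le|x(0)\mp Re|\vee\|x\|.$$
Thus $D_R=d_m(\cdot,z^+)+d_m(\cdot,z^-)-2R$ satisfies
$$2(\|x\|-2R)_+\le D_R(x)\le2\|x\|,$$
and $D_R\to0$ pointwise as $R\to\infty$. Therefore
$$\limsup_n\int2(\|x\|-2R)_+\,dP_n\le\int D_R\,dP,$$
and the right side tends to zero as $R\to\infty$.

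*Step 2: convergence of expected levels.* We now use the letters $f(y)=w-\langle e,y\rangle$ with $|e|=1$. Given a nonempty word $u$, let each segment of $z_R$ start at $0$ and make straight round trips to the points $(R+w_i)e_i$, in order. Let $u_R$ be the word with letters $|\cdot-(R+w_i)e_i|$. Matching as in the preceding proof, and using convexity of the norm, we get
$$g_{u_R}(x)\le d_m(x,z_R)\le g_{u_R}(x)\vee\|x\|.$$
It follows that
$$\frac{d_m(x,z_R)^q-R^q}{qR^{q-1}}-g_u(x)\to0\qquad(R\to\infty)$$
uniformly on sets where $\|x\|$ is bounded. Since $|d_m(x,z_R)-R|\le C+\|x\|$, the absolute value of this difference is at most $C'(1+\|x\|+R^{1-q}\|x\|^q)$ for large $R$. By Step 1 and the bound on the moments, its integral tends to zero uniformly in $n$. Hence $\int g_u\,dP_n\to\int g_u\,dP$. By Lemma 3.2.1 and (7.4), the same holds for finite minima of finite maxima of levels.

*Step 3: convergence of joint laws of levels.* Fix $\varepsilon>0$. Define $m_k$ as in the preceding proof, using a dense sequence with $c_1=0$. By Step 1 we can choose $k$ so that $m_k$ has integral less than $\varepsilon$ under $P$ and under every $P_n$.

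Each function $|\cdot-c_j|$ is a supremum of our present letters. Let $M$ be the minimum over $j\le k$ of the levels of their $N$-th expansions on the first segment. By Lemma 7.1, $M\uparrow m_k$ as $N\to\infty$. Choose $N$ with $\int M\,dP>-\varepsilon$. Since $|M|\le2m_k-M$, Step 2 gives
$$\limsup_n\int|M|\,dP_n\le3\varepsilon,\qquad\int|M|\,dP\le3\varepsilon .$$

Let $G$ be a finite maximum of levels. Step 2 applies to $G\vee M$, and $|G\vee M-G_+|\le|M|$. As $\varepsilon$ is arbitrary, $\int G_+\,dP_n\to\int G_+\,dP$. Shifting the offsets of the letters, we can take
$$G=\max_j(g_{u_j}-t_j)-s$$
with arbitrary real $t_j$ and $s$. The integrals are convex functions of $s$, so their derivatives converge wherever the limit is differentiable. Thus the joint distribution functions of $(g_{u_1},\dots,g_{u_l})$ converge at continuity points.

*Step 4: the levels induce the Fréchet topology.* Restrict to rational offsets and to a countable dense set of unit vectors that contains the signed coordinate vectors. Suppose that $g_u(x_n)\to g_u(x)$ for all nonempty words in these letters. One-letter words show that $\|x_n\|$ is bounded.

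Fix a coordinate and rational numbers $a>b$. The curve $x$ alternates only finitely often between the half-spaces where this coordinate is at least $a$ and at most $b$. So, on each segment, some alternating word has positive level at $x$, and hence at $x_n$ for large $n$. An arc of diameter at least $\varepsilon$ in a fixed bounded region crosses one of finitely many such slabs. It follows that $N_\varepsilon(x_n)$ is bounded for every $\varepsilon$, so $(x_n)$ is relatively compact. Every limit point has the same levels as $x$, and equals $x$ by Lemmas 7.1 and 7.2.

Therefore $x\mapsto(g_u(x))_u$ is a topological embedding into $\mathbb R^{\mathbb N}$. By Step 3 the images of the laws converge weakly. The portmanteau theorem gives $P_n\to P$ weakly. □

The remaining two theorems use a discretization. Let $E=\mathbb R^p$, let $m=0$ or $2$, and fix $r>0$. For small $h>0$, take a grid of cubes of side $h$, translated by a vector $\xi$ that is uniform on $[0,h)^p$. In each cube let $S$ be the concentric cube of side $h-2ph^2/r$, and put
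$$H_S=\{a:S\subset B(a,r)\},\qquad D_S=\bigcap_{a\in H_S}B(a,r).$$
We call $D_S$ a *cell*. The set $H_S$ is convex and contains the center of $S$. The intersection defining $D_S$ can be restricted to a dense sequence in $H_S$.

Consider a ball of radius $r$ that contains $S$ and whose boundary passes through the vertices of one face. It projects beyond that face by at most $ph^2/(4r)$. Hence each cell lies in its grid cube, and different cells are at distance at least $\varepsilon_h=ph^2/r$.

The *itinerary* $I(x)$ is the sequence of cells visited by $x$, with immediate repetitions deleted. It is a cyclic sequence when $m=0$, and its length is at most $N_{\varepsilon_h}(x)+1$. For sequences without immediate repetitions, write $w\le w'$ if $w$ is a subsequence of $w'$. Then $x$ visits $w$ in order exactly when $w\le I(x)$. Thus every finite signed measure $\mu$ satisfies
$$\mu(x\text{ visits }w)=\sum_{w'\ge w}\mu(I=w').\tag{7.5}$$
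Let $\Pi_hx$ be the polygon through the centers of the cells of $I(x)$, closed when $m=0$. Take it to be $0$ if the itinerary is empty. Ordered-visit events are closed in $(x,\xi)$, so these objects are jointly measurable.

LEMMA 7.3. *As $h\to0$, any fixed finite set of points lies in the union of the cells with probability tending to one. For every curve $x$, $\Pi_hx\to x$ in probability.*

PROOF. A fixed point lies in a cell with probability at least $(1-2ph/r)^p$. This gives the first assertion. Choose finitely many times, including the endpoints when $m=2$, that cut $x$ into arcs of diameter less than $\eta$. Suppose that all the corresponding points lie in cells. Then every excursion of $x$ outside the cells has diameter less than $\eta$. Keep $\Pi_hx$ at the center of the last visited cell, and move it along an edge when $x$ enters a different cell. This gives $d_m(x,\Pi_hx)\le\eta+3h\sqrt p$. □

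PROOF OF THEOREM 5.1.1. Suppose that the difference $\mu$ of the two laws is nonzero. Let $K$ be the support of $|\mu|$. Since $K$ is compact and $\preceq$ is closed, Zorn's lemma gives a maximal element $x_0$ of $K$.

i) *There are $\delta\in(0,r/8)$ and points $y_1,\dots,y_n$, visited in order by $x_0$, with the following property. If $x\in K$ and $|x(s_i)-y_i|\le\delta$ at ordered times $s_i$, then these times cut $x$ into arcs of diameter less than $r/4$.*

Suppose not. Let $\delta\to0$, and let the $y_i$ be the values of $x_0$ on finite sets of times that increase to the rationals. We obtain curves $x_k\in K$, each with an arc of diameter at least $r/4$ that has no chosen time in its interior.

Along a subsequence, $x_k$ converges to a nonconstant curve $x\in K$. We may assume that the convergence is uniform and that $x$ is light. We may also assume that the exceptional time intervals converge to a nondegenerate interval $J$, and that the time chosen for each rational converges. Extending by one-sided limits, we get a nondecreasing map $\alpha$ with $x\circ\alpha=x_0$, whose image misses the interior of $J$.

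Thus $x_0\preceq x$, and maximality gives equality of the two curves. So $x=x_0\circ\beta$ for some nondecreasing $\beta$, and $x\circ\alpha\circ\beta=x$. By Lemma 7.2, $\alpha$ is surjective, a contradiction.

ii) Take $h$ so small that the cells have diameter less than $\delta/2$, and fix $\xi$. Let $\mathcal W$ be the set of sequences of cells, without immediate repetitions, that contain in order cells meeting $B(y_1,\delta/2),\dots,B(y_n,\delta/2)$. One cell may serve for several consecutive points.

For $w\in\mathcal W$, let $z^N$ follow the polygon through the centers of its cells. At the center of each cell $D_S$, it makes straight round trips to the first $N$ points of a dense sequence in $H_S$, and performs this block $N$ times.

If $x\in K$ visits $w$ in order, then $d_m(x,z^N)\le r$. To see this, keep $x$ at its visit to $D_S$ during the corresponding round trips, which stay in $H_S$. By step (i), the visits cut $x$ into arcs of diameter less than $r/4$. Each of these arcs lies within $r$ of the corresponding edge or end vertex of the polygon, and can be matched to it.

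Conversely, $d_m(x,z^N)\le r$ implies that $x$ visits the $N$-th expansion of $w$ by balls of radius $r$. By Lemma 7.1, the indicator of $\{d_m(\cdot,z^N)\le r\}$ therefore converges on $K$ to the indicator of visiting $w$. Hence $\mu(x\text{ visits }w)=0$ for all $w\in\mathcal W$.

Itineraries have bounded length on $K$, and $\mathcal W$ is closed under passing to larger sequences. Descending induction on the length in (7.5) gives $\mu(I=w)=0$ for every $w\in\mathcal W$.

iii) Let $\chi$ be a bounded continuous function that vanishes outside the ball of radius $\delta/4$ around $x_0$. By step (ii), for every $\xi$,
$$\int\chi(\Pi_hx)\,1_{\{I(x)\in\mathcal W\}}\,\mu(dx)=0 .$$
If $d_m(x,x_0)<\delta/2$, Lemma 7.3 shows that $I(x)\in\mathcal W$ with probability tending to one. If $d_m(x,x_0)\ge\delta/2$, then $\chi(x)=0$. In both cases the integrand tends to $\chi(x)$ in probability. Averaging over $\xi$ and letting $h\to0$ gives $\int\chi\,d\mu=0$. So $\mu$ vanishes near $x_0$, which contradicts $x_0\in K$. □

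PROOF OF THEOREM 5.2.1. The argument in steps (i) and (ii) of the proof of Theorem 4.1.1 shows that $P$ and $Q$ agree on ordered visits to balls. By Lemma 7.1 they agree on ordered visits to cells, for which we take $r=1$. Put $\mu=P-Q$ and $\pi(w)=\mu(I=w)$. By (7.5),
$$\pi(w)=-\sum_{w'>w}\pi(w').$$
Iterate this relation $k$ times. A chain $w<w_1<\dots<w_k=w'$ can exist only if the length $|w'|$ is at least $k$. It can be realized by nested sets of positions in $w'$, so there are at most $(k+1)^{|w'|}$ such chains. Therefore
$$|\pi(w)|\le\sum_{|w'|\ge k}(|w'|+1)^{|w'|}\,|\pi(w')| .$$
Since $|I|\le N_{\varepsilon_h}+1$, the hypothesis makes the right side the tail of a convergent series. Hence $\pi=0$. So $\Pi_hx$ has the same law under $P$ and $Q$, and Lemma 7.3 gives $P=Q$. □

PROOF OF COROLLARY 6.1. a) The triangle inequality is that of $\ell^2$, and $\Delta\le W_1$. If $\Delta(P_n,P)\to0$, the Fréchet functions converge at every $z_k$, and Theorem 4.2.1 gives $W_1(P_n,P)\to0$. Constant sequences show that $\Delta$ separates laws.

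b) Since $\big|d_m(x,z)-\|z\|\big|\le\|x\|$, the variance of $d_m(X,z_k)$ is at most $\int\|x\|^2dP$. This gives the bound. Consequently $\Delta(\widehat P_n,\widehat Q_n)-\Delta(P,Q)$ is of order $n^{-1/2}$ in probability, and the assertion about the test follows from (a).

c) By the strong law of large numbers, almost surely every difference $V_{\widehat P_n,1}(z_k)-V_{P,1}(z_k)$ tends to zero. These differences are bounded by $\int\|x\|\,d(\widehat P_n+P)$, which is almost surely bounded in $n$. Hence $\Delta(\widehat P_n,P)\to0$ almost surely. Finally,
$$\Delta(\widetilde P_n,P)\le2\Delta(\widehat P_n,P)+1/n,$$
and (a) applies. □
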